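\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\erf}{erf}

\title{\bf Storage capacity of extremely diluted\\ neural networks with frozen errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shim, Kim and Choi found that an extremely diluted network with optimal
couplings has capacity $\alpha_c=2$ at zero temperature, however small the
required overlap $m$. Their calculation treats the wrong bits as independent
of the couplings. We ask only that each random pattern have overlap above $m$
with some stable state; the pattern need not lie in the basin of that state.
The number of neurons $N$ tends to infinity before the connectivity does. At
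zero temperature we prove that $\alpha_c\ge2/m$ for every $0<m<1$, and that
$\alpha_c=(4+o(1))m^{-2}\ln(1/m)$ as $m\to0$. At temperature $T=m^\theta$, for
states that fluctuate on at most a fraction $m^3$ of the neurons at a time, the
constant $4$ becomes $2\min(\theta,2)$. The states constructed for small $m$
survive for a time exponential in $N$. The information stored per synapse is
therefore unbounded, in contrast to that of a perceptron whose inputs are
independent of its targets.
\end{abstract}

\section{Introduction}

A basic question in the statistical mechanics of neural networks is how many
random patterns can be made fixed points of the dynamics
\begin{equation}\label{det}
 s_i(t+1)=\sgn\sum_jJ_{ij}s_j(t).
\end{equation}
If each neuron has $C$ inputs and the couplings are optimal, the answer is
$\alpha_cC$ with $\alpha_c=2$ \cite{Cover,Gardner}. Gardner's formula for
positive margins is now a theorem \cite{ST}. Her approach has been carried over
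to perceptrons that make errors \cite{GD} and to extremely diluted networks
\cite{DGZ}, where the recursion of Kepler and Abbott \cite{KA} gives access to
basins and retrieval overlaps \cite{basins}. Shim, Kim and Choi \cite{SKC}
proposed to count a pattern as stored at temperature $T$ when a stationary
state has overlap with it above a tolerance $m$. For the diluted network they
obtained $\alpha_c=2$ at $T=0$ for every $m$, and a capacity that remains
finite as $m\to0$. The recursion they used, however, describes states whose
wrong bits are placed independently of the couplings. The errors of a stationary
state may instead be frozen at particular sites, with the couplings adapted to
them.

There is a natural ceiling on what this can gain. Brunel, Nadal and Toulouse
\cite{BNT} observed that Cover's count of dichotomies allows a perceptron about
$\log_2\alpha$ bits per synapse at load $\alpha$. For small $m$ this
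corresponds to $\alpha\approx4m^{-2}\ln(1/m)$. A perceptron whose inputs are
independent of its targets falls short of the ceiling, since the chaining bound
for VC classes gives $\alpha=O(m^{-2})$ \cite[Sec.~8.3]{Ver}. Storing one
majority mixture for each group of patterns also gives only the order $m^{-2}$.
Self-couplings produce many more fixed points, though fragile ones \cite{RST};
they play no part here.

In this paper we prove that the recurrent diluted network reaches the ceiling
at $T=0$, to leading order as $m\to0$, with a separate stable state for every
pattern. For states with small fluctuations we also find the leading order at
temperatures $T=m^\theta$. The information stored is then
$(1+o(1))\log_2\min(T^{-1},m^{-2})$ bits per synapse. We further show that the
zero-temperature capacity exceeds $2$ for every $m<1$.

The mechanism is damage spreading \cite{DP}. Changing a fraction $\epsilon$ of
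the inputs of a neuron changes a fraction of order $\sqrt\epsilon$ of its
outputs. Networks that differ only in fine details of their couplings should
thus have unrelated fixed points. Our main step turns this into a proof that the
solutions contain a nearly orthogonal code of almost maximal size. The counting
functional we use is a directed version of one familiar from ergodic theory and
random regular graphs \cite{Bowen}. Fixed points of sparse Boolean networks with
random rules are counted in \cite{MTBD}. Planting, and the combination of a
second moment with concentration, come from \cite{plant}, and the entropy of a
random teacher is studied in \cite{HKS}.

Section II defines the capacity and states the results. Section III treats
small $m$, and Sec.~IV treats arbitrary $m$ at zero temperature. Section V
discusses the scope of the results.

\section{Storage capacity with frozen errors}

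Each of $N$ neurons has $C$ inputs $j(i,1),\dots,j(i,C)$, chosen independently
and uniformly. We write ``w.h.p.'' for a probability tending to one as
$N\to\infty$ with all else fixed. The probability that there is no self-input
and no repeated input stays bounded away from zero, so statements that hold
w.h.p.\ also hold when these are forbidden.

Neuron $i$ has a unit coupling vector $w_i\in\mathbb R^C$ and feels the field
$h_i(s)=\sum_kw_{ik}s_{j(i,k)}$. This is the normalization of \cite{SKC}. All
neurons are updated independently and in parallel by
\begin{equation}\label{stoch}
 P[s_i(t+1)=\pm1]=\tfrac12\{1\pm\tanh[h_i(s(t))/T]\}.
\end{equation}
At $T=0$ this is (\ref{det}), with a fair coin for a zero field.

A configuration $\sigma$ is a \emph{retrieval state of width $\delta$} if, with
probability at least $1/2$, the trajectory started at $\sigma$ stays within
Hamming distance $\delta N$ of $\sigma$ for $N$ steps. For $T=\delta=0$ these
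are the fixed points with nonzero fields. Let $\xi^1,\dots,\xi^p$ be independent
uniform patterns, $p=\lceil\alpha C\rceil$. The load $\alpha$ is
\emph{attainable} if, for every sufficiently large $C$, there are w.h.p.\
couplings and retrieval states $\sigma^1,\dots,\sigma^p$ with
\begin{equation}\label{crit}
 \sigma^\mu\cdot\xi^\mu>mN\qquad(\mu=1,\dots,p).
\end{equation}
The supremum of the attainable loads is $\alpha_c(m,T;\delta)$. For
$T=\delta=0$, condition (\ref{crit}) is Eq.~(3) of \cite{SKC}, with any fixed
point admitted as the stationary state.

\begin{theorem}\label{main}
Fix $0<\theta\le\infty$ and $\gamma>2$. Put $T=m^\theta$, meaning $T=0$ if
$\theta=\infty$, and $\delta=m^\gamma$. If $T=0$, then $\delta=0$ is also
allowed. As $m\to0$,
\begin{equation}\label{result}
 \alpha_c(m,T;\delta)=\bigl(2\min(\theta,2)+o(1)\bigr)\frac{\ln(1/m)}{m^2}.
\end{equation}
The lower bound is attained by fixed points of (\ref{det}) from which the
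dynamics (\ref{stoch}) keeps the overlap above $m$ for $e^{cN}$ steps with
probability at least $1-e^{-cN}$, where $c>0$ does not depend on $N$. If
$\theta>2$, each pattern has its own state, and that state has overlap $o(m)$
with every other pattern.
\end{theorem}

\begin{theorem}\label{all}
For every $0<m<1$ we have $\alpha_c(m,0;0)\ge2/m$. Moreover,
$\alpha_c(m,0;0)\to2$ as $m\to1$.
\end{theorem}

Below, $K$ and $c$ are positive absolute constants that may change from line to
line. In probabilities written $e^{-cC}$ or $e^{-cN}$, the constant may also
depend on parameters fixed earlier. Entropies are in nats, and $h_2$ is the
binary entropy.

\section{Extremely diluted network at small overlap}

\subsection*{Counting solutions}

A collection of $n$ configurations assigns to neuron $i$ the \emph{label}
$\sigma_i=(\sigma_i^1,\dots,\sigma_i^n)$. For a labeling with values in any
finite set, the \emph{star} of a neuron is $(y;x)$, where $y$ is its label and
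$x=(x_1,\dots,x_C)$ lists the labels of its inputs. For labels in $\{\pm1\}^n$
we regard $x$ as a matrix with columns $x_k$ and rows $x^\mu$. The \emph{type}
of a labeling is the empirical law of its $N$ stars. There are only polynomially
many types. For a law $\pi$ of $(y;x)$ with $y$-marginal $\pi_0$, put
\begin{equation}\label{F}
 F(\pi)=H(y,x)+\sum_k\E\ln\pi_0(x_k)=H(y|x)-D(\pi_x\,\|\,\pi_0^{\otimes C}),
\end{equation}
where $D$ is relative entropy. The second form shows that $F$ is upper
semicontinuous.

\begin{lemma}\label{count}
(a) The expected number of labelings of type $\pi$ is at most $e^{NF(\pi)}$.

(b) If $Q\ge0$ and $\sum_yQ(y|x)\le1$ for all $x$, then
$\E\sum_\sigma\prod_iQ(\sigma_i|\sigma_{\partial i})\le N^{O(1)}$, where
$\sigma_{\partial i}$ lists the labels of the inputs of $i$.

(c) W.h.p.\ every function $\phi$ from the neurons to $[0,1]$, with mean
$\bar\phi$, satisfies
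\begin{equation}\label{mix}
 \frac1N\sum_i\Bigl(\frac1C\sum_k\phi(j(i,k))-\bar\phi\Bigr)^2\le\frac2C.
\end{equation}
\end{lemma}

\begin{proof}
At most $e^{NH(y,x)}$ sequences of stars have empirical law $\pi$. Each fixes a
labeling, and the graph supplies the prescribed input labels with probability
$\exp[N\sum_k\E\ln\pi_0(x_k)]$. This proves (a). Since
$F(\pi)\le H(y|x)\le-\E\ln Q(y|x)$, summing over types gives (b).

In (c), convexity reduces the claim to the $2^N$ indicator functions. For each
of these the deviations $Y_i$ in (\ref{mix}) are independent and subgaussian
with variance parameter $1/4C$. Hence $\E e^{CY_i^2}\le\sqrt2$, and the total
failure probability is at most $(2\sqrt2/e^2)^N$.
\end{proof}

\subsection*{The upper bound}

Let $\alpha=p/C\ge1$ and $\kappa=T/2$. Let $\mathcal N$ be the largest number,
over all choices of at most $p$ points $x^\mu\in\{\pm1\}^C$, of sign vectors $y$
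for which some unit $w$ has $y^\mu w\cdot x^\mu>\kappa$ for all $\mu$. Then
\begin{equation}\label{dich}
 \mathcal N^{1/C}\le\min\bigl\{e\alpha,\;30\sqrt{\ln2\alpha}/\kappa\bigr\}.
\end{equation}
The first bound follows from Cover's count \cite{Cover}. For the second put
$s=\kappa/\sqrt{2\ln2\alpha}\le1$ and
\[
 \mathcal K=\{v:\ |v|\le3s,\ |v\cdot x^\mu|\le\kappa\text{ for all }\mu\}.
\]
By \v Sid\'ak's inequality \cite{Sidak}, the Gaussian measure of an intersection
of symmetric slabs is at least the product of their measures. Thus the law
$N(0,s^2I/C)$ gives $\mathcal K$ mass at least
$(1-1/2\alpha)^{\alpha C}-e^{-2C}\ge3^{-C}$, and $\mathcal K$ has volume at
least $3^{-C}(2\pi s^2/C)^{C/2}$. The translates $w+\mathcal K$ belonging to
different $y$ are disjoint. They lie in a ball of radius $4$, whose volume is at
most $4^C(2\pi e/C)^{C/2}$. This gives (\ref{dich}).

It suffices to treat $\delta=m^\gamma$, since $\alpha_c$ increases with
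$\delta$. Put $\epsilon=5\delta$. A neuron with $\sigma_ih_i(\sigma)\le\kappa$
flips with probability above $1/4$. For large $N$, a retrieval state therefore
has at most $\epsilon N$ such neurons. Let $b(y|x)$ be the minimum over unit $w$
of the number of $\mu$ with $y^\mu w\cdot x^\mu\le\kappa$. Summing over the set
of these $\mu$ gives $\sum_y\epsilon^{b(y|x)}\le(1+2\epsilon)^p\mathcal N$. By
Lemma \ref{count}(b), the expected number of $p$-tuples that are retrieval states
for some common couplings is at most
\[
 N^{O(1)}\bigl[\epsilon^{-\epsilon p}(1+2\epsilon)^p\mathcal N\bigr]^N .
\]
Each tuple satisfies (\ref{crit}) with probability at most $e^{-Npm^2/2}$. An
attainable load must therefore obey
\[
 \alpha\Bigl(\frac{m^2}2-\epsilon\ln\frac{e^2}\epsilon\Bigr)
 \le\ln\min\bigl\{e\alpha,\;60\sqrt{\ln2\alpha}/T\bigr\}.
\]
The term in $\epsilon$ is $o(m^2)$. The first entry of the minimum gives
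$\alpha\le(4+o(1))m^{-2}\ln(1/m)$. Inserting this into the second entry
completes the upper bound in (\ref{result}).

\subsection*{From one neuron to the network}

A \emph{rule} is a randomized procedure that receives
$x\in\{\pm1\}^{n\times C}$ and private data $\omega\in\{\pm1\}^n$, and returns a
label $y\in\{\pm1\}^n$ and an unnormalized coupling vector $v$. We require $y$
to be uniform when $(x,\omega)$ is uniform. Write $Q(y|x,\omega)$ for the law
of the label and $S=H(y|x,\omega)$. Let $\Gamma$ consist of the graph and of
independent uniform data $\omega_i$. Private data are needed only in Sec.~IV.

A labeling is \emph{balanced} if all $2^n$ labels occur equally often. Its $n$
configurations are then orthogonal. We take $N$ divisible by $2^n$; rounding
would change the densities below by bounded factors and the overlaps by
$O(1/N)$. The \emph{planted ensemble} is defined as follows. Choose a uniform
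balanced labeling $\sigma$. For each $i$ independently, draw a run of the rule
on uniform $(x,\omega)$, conditioned on $y=\sigma_i$. Then choose each $j(i,k)$
uniformly among the neurons with label $x_k$. The average over $i$ of the laws
of these runs is the unconditioned law.

\begin{lemma}\label{transfer}
Suppose a property of $(\Gamma,\sigma)$ holds w.h.p.\ in the planted ensemble.
Then w.h.p.\ the original $\Gamma$ can be altered at $o(N)$ neurons so that the
set of balanced labelings with this property is nonempty and has size at least
$e^{N(S-o(1))}$.
\end{lemma}

\begin{proof}
Let $Z=\sum_\sigma\prod_iQ(\sigma_i|\sigma_{\partial i},\omega_i)$, summed over
balanced labelings. The planted law of $\Gamma$ has density $Z/\E Z$, and given
$\Gamma$ the labeling has probability $Z^{-1}\prod_iQ$. Here $\E Z$ is the
fraction of labelings that are balanced, so $\E Z\ge N^{-O(1)}$.

In the planted ensemble, w.h.p.\ $Z\ge\E Z/N$ and $\prod_iQ=e^{-N(S+o(1))}$.
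So with planted probability tending to one, $\Gamma$ belongs to the set
$\mathcal E$ for which at least half of the conditional mass lies on labelings
that have the property and have individual mass at most $e^{-N(S-o(1))}$.

Lemma \ref{count}(b), applied to the kernel
$\E_\omega Q(y|x,\omega)Q(y'|x',\omega)$ on pairs of labels, gives
$\E Z^2\le N^{O(1)}$. By Cauchy--Schwarz, $\mathcal E$ has probability at least
$N^{-O(1)}$ in the original ensemble. The number of neurons that must be altered
to enter $\mathcal E$ is a $1$-Lipschitz function of $N$ independent variables.
By the bounded differences inequality it is w.h.p.\ at most $N^{2/3}$.
\end{proof}

The next two lemmas supply margins and remove the remaining defects.

\begin{lemma}\label{margin}
For $n=aC$ with $a\ge1$, a uniform $x$ has the following property with
probability at least $1-2e^{-cC}$. Suppose that $y^\mu w\cdot x^\mu$ is
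nonnegative for all $\mu$, and is at least $2\kappa$ outside a set $B$ with
$|B|\le cC/\ln(ea)$. Then some $u$ with $|u|\le K\kappa\sqrt{|B|/C}$ satisfies
$y^\mu(w+u)\cdot x^\mu\ge\kappa$ for all $\mu$.
\end{lemma}

\begin{proof}
We use the robust null space property of random sign matrices
\cite[Theorems 6.13 and 9.2]{FR}. With the stated probability and with
$s=\lfloor c'C/\ln(ea)\rfloor$, where $c'$ is absolute, all
$\lambda\in\mathbb R^n$ and all $|B|\le s$ satisfy
\[
 \|\lambda_B\|_2\le s^{-1/2}\|\lambda\|_1
 +KC^{-1/2}\Bigl|\sum_\mu\lambda_\mu x^\mu\Bigr| .
\]
Let $|B|\le s/4$, let $\lambda$ be a probability vector, and put
$z=\sum_\mu\lambda_\mu y^\mu x^\mu$. Then
$\|\lambda_B\|_1\le\frac12+K\sqrt{|B|/C}\,|z|$, so
\[
 w\cdot z\ge2\kappa(1-\|\lambda_B\|_1)\ge\kappa-2K\kappa\sqrt{|B|/C}\,|z|.
\]
Thus for every $\lambda$ some $u$ in the ball of radius $2K\kappa\sqrt{|B|/C}$
has $(w+u)\cdot z\ge\kappa$. The minimax theorem gives one $u$ for all
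$\lambda$.
\end{proof}

Call a neuron with star $(y;x)$ and coupling vector $v$ \emph{sound} if
$y^\mu v\cdot x^\mu>4\|v\|_\infty$ for all $\mu$.

\begin{lemma}\label{repair}
For large $C$ the graph has w.h.p.\ the following property. Whenever all but
$C^{-10}N$ neurons are sound, one can change the labels and couplings of at most
$2C^{-10}N$ neurons so that all $n$ configurations become fixed points with
nonzero fields.
\end{lemma}

\begin{proof}
W.h.p.\ no nonempty set of $s\le2C^{-10}N$ neurons contains $3s/2$ or more
links, because $\sum_s(eN/s)^s(eCs/N)^{3s/2}\to0$. Start with the set $V$ of
unsound neurons, and repeatedly add a neuron that has at least three inputs in
the current set. After $|V|$ additions the set would contain too many links. So
the process stops at a set $B$ with $|B|\le2|V|$.

For the same reason, no nonempty subset of $B$ contains all its own inputs. We
can therefore order $B$ so that each member has an input that is earlier or lies
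outside $B$. Give the member coupling $1$ to this input and $0$ to the others,
and copy the label. A neuron outside $B$ is sound and has at most two changed
inputs, so its fields keep their signs.
\end{proof}

\subsection*{The teacher rule}

For the rest of this section we fix a small $\eta>0$, then a large even integer
$a$, then a large $C$, and finally let $N\to\infty$. Put
\[
 n=aC,\qquad L=\ln a,\qquad\kappa=\frac1{aL^4},\qquad\rho=e^{-L^2}.
\]
Draw a \emph{teacher} $g$ with independent coordinates, uniform on
$[-1.1,-1]\cup[1,1.1]$. Put $\hat w=g/|g|$ and $y^\mu=\sgn(\hat w\cdot x^\mu)$.
Changing the sign of a row shows that $y$ is uniform and independent of
$(\hat w,z)$, where $z^\mu=y^\mu x^\mu$.

By the central limit theorem and Hoeffding's inequality, at most $2\kappa n$
rows have $|\hat w\cdot x^\mu|<2\kappa$, except with probability $e^{-cC}$. Let
$u$ be the shortest vector with $(\hat w+u)\cdot z^\mu\ge\kappa$ for all $\mu$.
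By Lemma \ref{margin}, except with probability $e^{-cC}$ it exists and satisfies
\begin{equation}\label{u}
 |u|\le K\kappa/L^2 .
\end{equation}
If it does not, put $u=0$ and call the run \emph{defective}. The rule returns
$y$ and $v=\hat w+u$. We have $1/2\le|v|\le2$ and $\|v\|_\infty<\kappa/4$, so a
run that is not defective gives a sound neuron.

Let $S_l=H(y^1,\dots,y^l|x)$ and
$H_l=S_l-S_{l-1}=H(y^l|x^{\le l},y^{<l})$. The rows are exchangeable, so $H_l$ is
nonincreasing and $H_l\le S_l/l$. For $l\ge C$, and for fixed large $b$ and large
$C$,
\begin{equation}\label{ent}
 S_l\le C\ln(el/C),\qquad S_{\lceil bC\rceil}\ge C(\ln b-\ln\ln b-5).
\end{equation}
The first bound is Cover's count. For the second, Jensen's inequality shows that
$e^{-S_l}$ is at most the probability that two independent teachers agree on
$l$ rows. Put $\vartheta=4(\ln b)/b$. The support of $g$ has volume $0.2^C$ and
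lies in a ball about the origin of volume at most $4.6^C$. Hence the angle
between the teachers is below $\vartheta$ with probability at most
$23^C\vartheta^{C-1}$. Otherwise they disagree on each row with probability at
least $\vartheta/\pi-o(1)$ as $C\to\infty$, by the bivariate central limit
theorem. This is uniform because the normalized coordinates are $O(C^{-1/2})$.
The probability of agreement is thus at most $23^C\vartheta^{C-1}+b^{-C}$, which
gives (\ref{ent}).

The following lemma will make the states stable against thermal noise.

\begin{lemma}\label{stable}
In the planted ensemble of this rule the following holds w.h.p. For every $\mu$
and every set $U$ of at most $\rho N$ neurons, at most $\rho N/2$ neurons have
$|\Delta_i|>\kappa/4$, where
$\Delta_i=\sum_kv_{ik}\sigma^\mu_{j(i,k)}\mathbf 1[j(i,k)\in U]$.
\end{lemma}

\begin{proof}
Fix $\sigma$, $\mu$ and $U$. Let $\phi(\ell)$ be the fraction of the neurons with
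label $\ell$ that lie in $U$, and put $\psi(\ell)=\ell^\mu\phi(\ell)$. For a
uniform label, $\E\psi^2\le\E\phi\le\rho$. Given all the runs, the indicators in
the sums $\Delta_i$ are independent, and the conditional mean of $\Delta_i$ is
$\bar\Delta=\sum_kv_k\psi(x_k)$. Call a run \emph{regular} if
$C^{-1}\sum_k\phi(x_k)\le2\rho$ and $|\bar\Delta|\le\kappa/8$.

We first show that an unconditioned run is irregular with probability at most
$\rho/8$. The first condition fails with probability at most $1/(C\rho^2)$. When
it holds, the independent signs of the teacher make $\sum_k\hat w_k\psi(x_k)$
subgaussian with variance parameter $3\rho$. Its modulus then exceeds $\kappa/16$
with probability at most $2e^{-c\kappa^2/\rho}$.

For the contribution of $u$, expand $\psi=\sum_I\hat\psi(I)\chi_I$ in the
characters $\chi_I(\ell)=\prod_{\nu\in I}\ell^\nu$, and put
$A_I=\sum_ku_k\chi_I(z_k)$. Since $\chi_I(x_k)=\chi_I(y)\chi_I(z_k)$, and $y$ is
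uniform and independent of $(u,z)$,
\[
 \E\Bigl(\sum_ku_k\psi(x_k)\Bigr)^2=\sum_I\hat\psi(I)^2\,\E A_I^2 .
\]
By exchangeability, $\E A_I^2$ depends only on $|I|$. For every $I_0$ we have
$\sum_\nu A_{I_0\triangle\{\nu\}}^2\le\|x\|_{\rm op}^2|u|^2$, and
$\E\|x\|^2_{\rm op}\le Kn$ \cite[Sec.~4.4]{Ver}. If $0<|I|<n$, we can choose
$I_0$ so that at least $n/2$ of the sets $I_0\triangle\{\nu\}$ have size $|I|$.
Then (\ref{u}) gives $\E A_I^2\le K\kappa^2/L^4$. If $|I|$ is $0$ or $n$, it is
even. Reversing $g_k$ together with column $k$ of $x$ then preserves the law and
reverses just the $k$th term of $A_I$. So $\E A_I^2=\E|u|^2$, and the same bound
holds. By Chebyshev's inequality, $|\sum_ku_k\psi(x_k)|>\kappa/16$ has
probability at most $K\rho/L^4$. The three probabilities add up to less than
$\rho/8$.

There are only polynomially many functions $\phi$. By Hoeffding's inequality,
w.h.p.\ each of them has at most $\rho N/4$ irregular runs.

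Given a regular run, apply Bernstein's inequality to the $\hat w$ part of
$\Delta_i-\bar\Delta$, and Hoeffding's inequality with (\ref{u}) to the $u$ part.
This gives
\[
 P(|\Delta_i-\bar\Delta|>\kappa/8)\le2e^{-c\kappa^2/\rho}+2e^{-cL^4}\le\rho^{10}.
\]
The probability that this happens for at least $\rho N/4$ regular runs is at
most $(4e\rho^9)^{\rho N/4}$. A union bound over $\mu$ and the at most
$(e/\rho)^{\rho N}$ sets $U$ finishes the proof.
\end{proof}

By the law of large numbers and Lemmas \ref{transfer} and \ref{stable}, the
original graph has w.h.p.\ a family $\mathcal S$ of at least $e^{N(S_n-o(1))}$
balanced labelings with the following properties. The type of each is within
$o(1)$ of the law of $(y;x)$ under the teacher rule. Each comes with vectors
$v_i$ as above, which give margin $\kappa$ at all but $C^{-10}N$ neurons. Each
satisfies the conclusion of Lemma \ref{stable} with $\rho N/2+o(N)$ in place of
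$\rho N/2$.

Take $\sigma\in\mathcal S$, put $w_i=v_i/|v_i|$, and apply Lemma \ref{repair}.
Assume that
\begin{equation}\label{temp}
 T\le1/(aL^7).
\end{equation}
If $s$ is within distance $\rho N$ of $\sigma^\mu$, then
$\sigma_i^\mu h_i(s)\ge\kappa/4$ at all but $(\rho/2+3C^{-10}+o(1))N$ neurons.
Each of these neurons next disagrees with $\sigma^\mu$ with probability at most
$e^{-L^3/2}\le\rho/8$. The expected distance after one step is therefore at most
$3\rho N/4$, and the probability of leaving the ball is at most $e^{-cN}$. The
repaired fixed point lies in this ball. It is thus a retrieval state of width
$2\rho$, and its trajectory stays within $\rho N$ of $\sigma^\mu$ for an
exponentially long time.

\subsection*{Separation of the solutions}

We now show that $\mathcal S$ contains a nearly orthogonal subfamily with almost
the same exponential rate. The key fact is that a state which can be partly
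predicted from other labels contributes almost nothing to $F$.

\begin{lemma}\label{step}
For $q_0,\eta\in(0,1)$ there is $r_0>0$ such that the following holds whenever
$0<r_1\le r\le r_0$ and $C\ge C_0(q_0,\eta,r_1)$. Let $y\in\{\pm1\}$ and
$x\in\{\pm1\}^C$ be random. Let $b_0,\dots,b_C\in[-1,1]$ and a unit vector
$\hat w$ be measurable with respect to a $\sigma$-field $\F$, with
$\max_k\hat w_k^2\le1.21\min_k\hat w_k^2$. Put $q=\E b_0^2$ and assume:
\begin{enumerate}
\item[(i)] $\E[y|b_0]=b_0$ and $q\ge q_0$;
\item[(ii)] $\E(C^{-1}\sum_{k\ge1}b_k^2-q)^2\le2/C$;
\item[(iii)] $x$ is uniform and independent of $\hat w$;
\item[(iv)] $P(y\,\hat w\cdot x\le0)\le r$ and $H(y|x,\F)\le r$.
\end{enumerate}
Let $D$ be the mean relative entropy of the law of $x$ given $\F$, with respect
to the product law with means $b_1,\dots,b_C$. Then $H(y|x,\F)-D\le\eta r$.
\end{lemma}

\begin{proof}
Put $\epsilon=1-q$. In a counterexample we have $D\le r$ and
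$\eta r\le H(y|b_0)\le h_2(\epsilon/2)$. For small $r_0$ the latter implies
$\epsilon\ge r^{1.1}$, and so $r\le\epsilon^{0.9}$.

Let $\tilde P$ agree with $P$ on $\F$ and give $x$ the conditional product law.
Since relative entropy dominates squared Hellinger distance, every event $A$
determined by $(\F,x)$ satisfies
\begin{equation}\label{hell}
 \bigl|P(A)^{1/2}-\tilde P(A)^{1/2}\bigr|\le r^{1/2}.
\end{equation}
Consider the field $\varphi=\hat w\cdot x$. Under $P$ it is asymptotically
standard normal, by (iii). Under $\tilde P$ its conditional variance is
$V=\sum_k\hat w_k^2(1-b_k^2)$. Define $\bar q$ by
\[
 \frac{\bar q}{1-\bar q}=\frac54\,\frac q{1-q},
 \qquad\text{so that}\quad1-\bar q\ge\tfrac45\epsilon .
\]
We have $(1-V)/V\le1.21\sum_kb_k^2/\sum_k(1-b_k^2)$. By (ii), therefore,
$V\ge1-\bar q$ with probability tending to one as $C\to\infty$. Apply the
Berry--Esseen theorem conditionally on $\F$. Under $\tilde P$ it lets us replace
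$\varphi$ by
\begin{equation}\label{gauss}
 M+\sqrt{1-\bar q}\;\zeta ,
\end{equation}
where $\zeta$ is standard normal and independent of $(M,\F)$, and $M$ contains
the conditional mean and the excess Gaussian variance. The mean error in
conditional distribution functions tends to zero as $C\to\infty$, uniformly for
$r\ge r_1$.

If the lemma were false, there would thus be counterexamples with $r\to0$ and
with all these approximation errors at most $r^2$. Pass to a subsequence along
which $q$ converges.

Suppose first that $q\to1$. Let $s=\sgn b_0$, with $s=1$ if $b_0=0$. By (i) and
(iv), $P(s\varphi\le0)\le\epsilon/2+r$. Also
$P(s\varphi\le\sqrt{1-\bar q})\ge P(|\varphi|\le\sqrt{1-\bar q})
\ge c\sqrt\epsilon$. From (\ref{hell}) we obtain
\[
 \tilde P(s\varphi\le0)\le K\epsilon^{0.9},\qquad
 \tilde P(s\varphi\le\sqrt{1-\bar q})\ge c\,\epsilon^{1/2}.
\]
In (\ref{gauss}) these two events differ by a unit shift of the standard normal
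variable $s\zeta$. By H\"older's inequality, such a shift raises a probability
$\lambda$ to at most $e^{3/2}\lambda^{3/4}$. Hence
$\epsilon^{1/2}\le K\epsilon^{0.675}$, which is impossible as $\epsilon\to0$.

Suppose next that the limit of $q$ lies in $[q_0,1)$, and let $q,\bar q$ denote
the limits. The total variation distance between the laws of $(\F,x)$ under $P$
and $\tilde P$ tends to zero. So (\ref{gauss}) tends to a standard normal, and
characteristic functions show that $M$ tends to $N(0,\bar q)$. By (i) and (iv),
\[
 q=\lim\E[b_0y]=\lim\E\bigl[b_0\erf\bigl(M/\sqrt{2(1-\bar q)}\bigr)\bigr].
\]
Cauchy--Schwarz gives
$q\le\lim\E\erf^2\bigl(M/\sqrt{2(1-\bar q)}\bigr)=\frac2\pi\arcsin\bar q$. The
power series of $\frac2\pi\arcsin$ has nonnegative coefficients with sum $1$, and
$1-2/\pi>1/3$. Therefore
\[
 q\le\bar q-\tfrac13\bar q(1-\bar q).
\]
The definition of $\bar q$, however, gives
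$q=\bar q/[1+(1-\bar q)/4]\ge\bar q-\frac14\bar q(1-\bar q)$. Since $0<\bar q<1$,
this is a contradiction.
\end{proof}

\begin{lemma}\label{pack}
Put $R=(1-2\eta)C\ln a$. W.h.p.\ there is a subfamily
$\mathcal C\subset\mathcal S$ of size $\lfloor e^{NR}\rfloor$ in which distinct
members satisfy $\sum_\mu\sigma^\mu\cdot\sigma'^\mu\le\eta nN$.
\end{lemma}

\begin{proof}
Call an ordered pair in $\mathcal S$ \emph{close} if it violates this
inequality. A pair is a labeling with labels $(\sigma_i,\sigma'_i)$. By Lemma
\ref{count}(c) we need only count types that satisfy (\ref{mix}) for all
functions of these labels. By Lemma \ref{count}(a), Markov's inequality and
semicontinuity, there are w.h.p.\ at most $\exp N[\sup F(\pi)+o(1)]$ close pairs.
The supremum is over limits $\pi$ of such types. In each limit, both $(y;x)$ and
$(y';x')$ have the teacher law, (\ref{mix}) holds, and
$\sum_\mu\E y^\mu y'^\mu\ge\eta n$. We may assume $F(\pi)>-\infty$, so that every
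input label has positive $\pi_0$-probability.

At least $l=\lceil\eta n/2\rceil$ indices have $\E y^\mu y'^\mu\ge\eta/2$. The
teacher law is exchangeable, so we may put these indices first. This choice
matters because most of the entropy $S_n$ is carried by the first $l$ rows.

Start from the unprimed labels, for which $F=S_n$, and append the primed
coordinates one at a time. Let $\F_\mu$ be generated by
$(y,x,y'^{<\mu},x'^{<\mu})$. Let $b(\cdot)$ be the conditional mean of $y'^\mu$
as a function of the neuron's own earlier label $(y,y'^{<\mu})$. Put
$b_0=b(y,y'^{<\mu})$ and $b_k=b(x_k,x_k'^{<\mu})$. The chain rule applied to
(\ref{F}) gives
\[
 F(\pi)=S_n+\sum_{\mu=1}^nf_\mu,\qquad
 f_\mu=H(y'^\mu|x'^\mu,\F_\mu)-D_\mu\le H_\mu .
\]
Here $D_\mu$ is the mean relative entropy of the law of $x'^\mu$ given $\F_\mu$,
with respect to the product law with means $b_k$.

Take $r_0$ from Lemma \ref{step} with $q_0=\eta^2/4$. By (\ref{ent}) there is an
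integer $a_0=a_0(\eta)$ such that $H_\mu\le r_0/2$ for $\mu>l_0=a_0C$. For
$l_0<\mu\le l$ we apply that lemma to $(y'^\mu,x'^\mu)$, with $r_1=1/a$ and
$r=H_\mu+1/a$. For $\hat w$ we take a fresh sample from the posterior law of the
normalized teacher given $(x'^{<\mu},y'^{<\mu})$. Adjoining it to $\F_\mu$ does
not change $f_\mu$.

Condition (i) holds because $\E b_0^2\ge(\E b_0y^\mu)^2\ge\eta^2/4$. Condition
(ii) is (\ref{mix}) for $\phi=b^2$. Condition (iii) holds because the primed star
has the teacher law. For (iv), note that $y'^\mu$ and $\sgn(\hat w\cdot x'^\mu)$
are independent and identically distributed given $(x'^{\le\mu},y'^{<\mu})$. As
$2\lambda(1-\lambda)\le h_2(\lambda)$, they differ with probability at most
$H_\mu$. We conclude that $f_\mu\le\eta(H_\mu+1/a)$ for $l_0<\mu\le l$, whence
\[
 F(\pi)\le S_n+S_{l_0}+\eta(S_n+C)+(S_n-S_l).
\]

By Tur\'an's theorem there is a subfamily with no close pair of distinct members,
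whose size is at least $|\mathcal S|^2$ divided by the number of close pairs,
equal pairs included. Its exponential rate is at least
$S_l-S_{l_0}-\eta(S_n+C)$. By (\ref{ent}) this exceeds $R$ for large $a$.
\end{proof}

\subsection*{Matching the patterns}

The family $\mathcal C$ depends only on the graph, which we now fix. We will use
Lindeberg's principle \cite{Chat} in the following form. If the pure third
derivatives of a function of $d$ variables are bounded by $B$, then replacing
independent standard Gaussians by independent fair signs changes its mean by at
most $KdB$.

Let $k\ge1$ be an integer. Draw $p'=nk$ trial patterns and assign $k$ of them to
each of the $n$ states. Let $E_{\mu\nu}$ be $1$ if pattern $\nu$ is assigned to
state $\mu$, and $0$ otherwise. Put
\[
 M_{\mu\nu}(\sigma)=\frac{\sigma^\mu\cdot\xi^\nu}N,\qquad
 \bar m^2=\frac{2R}{p'}=\frac{2(1-2\eta)\ln a}{ak},\qquad d=Np'.
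\]
The quantity $Y=N\max_{\sigma\in\mathcal C}\langle M(\sigma),E\rangle$ is the
largest inner product of a uniform sign vector with one of
$\lfloor e^{NR}\rfloor$ vectors in $\{\pm1\}^d$. Their mutual inner products are
at most $\eta d$. For Gaussian patterns, the Sudakov--Fernique inequality
\cite[Sec.~7.2]{Ver} compares them with independent variables of variance
$(1-\eta)d$ and gives $\E Y\ge(\sqrt{1-\eta}-o(1))\,d\bar m$.

Replace the maximum by $\lambda^{-1}\ln\sum e^{\lambda(\cdot)}$. This costs at
most $d\bar m^2/2\lambda$, and the third derivatives are at most $K\lambda^2$.
With $\lambda=\bar m^{2/3}$, passing to signs thus changes $\E Y$ by at most
$Kd\bar m^{4/3}$. Since $\bar m$ is small for large $a$, bounded differences give
$Y\ge(1-\eta)d\bar m$ w.h.p.

The configurations of one labeling are orthogonal. Hence
$P(\langle M(\sigma),U\rangle\ge t)\le e^{-Nt^2/2}$ for every matrix $U$ of unit
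Frobenius norm. A union bound over $\mathcal C$ and a finite net of such $U$
shows that w.h.p.\ $\|M(\sigma)\|_F^2\le(1+\eta)p'\bar m^2$ for all
$\sigma\in\mathcal C$. The maximizer in $Y$ therefore satisfies
\[
 \|M-\bar mE\|_F^2\le3\eta p'\bar m^2 .
\]
Put $\epsilon=\eta^{1/3}$. In all but $3\epsilon p'$ columns, every entry of
$M-\bar mE$ has modulus at most $\epsilon\bar m$.

We need the good columns to be known in advance. For a set $A$ of columns let
\[
 Y_A=\min_{\sigma\in\mathcal C}\ \max_{\mu,\ \nu\in A}
 |M_{\mu\nu}(\sigma)-\bar mE_{\mu\nu}| .
\]
Some $A$ with $|A|\ge(1-3\epsilon)p'$ has $Y_A\le\epsilon\bar m$ with probability
at least $2^{-p'-1}$, a bound that does not depend on $N$. One pattern bit changes
$Y_A$ by at most $2/N$. By bounded differences, $Y_A\le2\epsilon\bar m$ w.h.p.
Since $A$ depends only on the graph, we may place the actual patterns in the
columns of $A$. We have then stored them at load $(1-3\epsilon)ak$. Each has
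overlap at least $(1-2\epsilon)\bar m$ with its own $\sigma^\mu$, and overlap of
modulus at most $2\epsilon\bar m$ with the others.

It remains to choose $a$ and $k$ so that $\bar m\ge m/(1-3\epsilon)$. If
$\theta>2$, take $k=1$ and the largest even $a$ allowed. If $\theta\le2$, take an
even $a\sim m^{-(1-\eta)\theta}$ and the largest $k$ allowed. In both cases, for
small $m$, condition (\ref{temp}) holds, $2\rho\le m^\gamma$, and
\[
 ak=(1-O(\epsilon))\,2\min(\theta,2)\,m^{-2}\ln(1/m).
\]
Within distance $\rho N$ of $\sigma^\mu$ the overlaps change by at most
$2\rho<\epsilon\bar m$. The repaired fixed points and their trajectories therefore
have overlap above $m$. Letting $\eta\to0$ completes the proof of Theorem
\ref{main}.

\section{Analysis at arbitrary tolerance}

To prove Theorem \ref{all} we let each neuron learn a fraction of the patterns
and accept whatever outputs result for the rest. Lemma \ref{transfer} makes these
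choices consistent across the network.

Let $1\le\alpha<2/m$, and choose $m'\in(m,1)$ with $\alpha m'<2$. Put $n=p$, and
let the private data of neuron $i$ be $\omega=(\xi_i^1,\dots,\xi_i^p)$. The rule
works with the rows $z^\mu=\omega^\mu x^\mu$. It first permutes them at random, so
that its law is symmetric in the patterns, and takes $A$ to be the first
$\lfloor m'p\rfloor$ of them. Fix a small $\epsilon>0$.

For independent Gaussian rows at a load below $2$, there is $\kappa_0>0$ such
that, with probability tending to one as $C\to\infty$, some unit vector has all
its fields at least $\kappa_0$ \cite{ST}. By rotation invariance the vector of
largest margin is uniform on the sphere. Its coordinates are therefore at most
$C^{-2/5}$ in modulus, with probability tending to one.

Let $W$ be the set of $w\in(\beta C^{-1/2}\mathbb Z)^C$ with $1/2\le|w|\le1$ and
$\|w\|_\infty\le C^{-2/5}$. For fixed $\beta>0$ we have $\ln|W|=O(C)$. Let $f$
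increase smoothly from $0$ at $\kappa_0/3$ to $1$ at $2\kappa_0/3$ and be constant
elsewhere. Put
\[
 \Psi=\max_{w\in W}\sum_{\mu\in A}f(w\cdot z^\mu).
\]
Rounding the Gaussian solution toward zero changes its fields by a vector of
squared length at most $K\beta^2C$, with probability tending to one. For small
$\beta$ and large $C$ we thus have $\E\Psi\ge|A|-\epsilon p/4$ for Gaussian rows.

Replace the maximum by $\lambda^{-1}\ln\sum e^{\lambda(\cdot)}$, at a cost
$O(C/\lambda)$. For fixed $\lambda$ the third derivatives in the $O(C^2)$ entries
are $O(C^{-6/5})$. Lindeberg's principle shows that $\E\Psi$ changes by $o(C)$
when the rows are signs. One row changes $\Psi$ by at most $1$. Hence
$\Psi\ge|A|-\epsilon p/2$, except with probability $e^{-cC}$.

Let $w$ be a maximizer, chosen from the rows in $A$ alone. Put
$y^\mu=\omega^\mu\sgn(w\cdot z^\mu)$, with $\sgn0=1$. Since $\omega$ is
independent of $z$, the label $y$ is uniform. The rows outside $A$ are independent
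of $w$, so their signs have nonnegative mean. For every $\mu$ it follows that
\[
 \E\,y^\mu\omega^\mu\ge m'-2\epsilon>m .
\]

Choose $\kappa\le\kappa_0/6$ small compared with $\epsilon$. By the central limit
theorem and Hoeffding's inequality for the rows outside $A$, at most $\epsilon p$
rows in all have $|w\cdot x^\mu|<2\kappa$, except with probability $e^{-cC}$. For
small $\epsilon$, Lemma \ref{margin} then gives $v=w+u$ with margin $\kappa$ and
$|u|\le\kappa/8$. In the remaining cases the rule returns $v=w$. The neuron is
thus sound except with probability $e^{-cC}$.

The law of large numbers in the planted ensemble and Lemma \ref{transfer} now give
a labeling of the original network. Its overlaps are at least $m'-2\epsilon-o(1)$,
and at most $C^{-10}N$ neurons are unsound. Lemma \ref{repair} turns it into $p$
fixed points that satisfy (\ref{crit}). This proves $\alpha_c\ge2/m$.

For the last assertion, repeat the upper bound of Sec.~III with no exceptional
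neurons. For $\alpha\ge2$ Cover's count gives $\mathcal N\le e^{ph_2(1/\alpha)}$.
Using the exact binomial exponent for the probability of (\ref{crit}), we find that
an attainable load obeys
\begin{equation}\label{rd}
 h_2(1/\alpha)+h_2\bigl((1-m)/2\bigr)\ge\ln2 .
\end{equation}
As $m\to1$ this forces $\alpha_c\to2$, and Theorem \ref{all} is proved.

\section{Discussion}

When the couplings may be adapted to frozen errors, the zero-temperature capacity
of the extremely diluted network exceeds $2$ at every tolerance. It diverges like
$4m^{-2}\ln(1/m)$ as $m\to0$. For the narrow retrieval states considered here,
thermal noise $T=m^\theta$ leaves the leading term unchanged if $\theta\ge2$. For
$\theta<2$ the capacity is $(2+o(1))m^{-2}\ln(1/T)$, as though each coupling were
known to precision $T$ and all its digits were used.

These results concern the existence of stable states. They do not contradict the
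calculation of \cite{SKC} for states described by the overlap recursion. Nor do
they show that a pattern flows to its retrieval state. Indeed, the approximate
criterion of \cite{SKC} asks for overlap $m$ after one step from the pattern itself.
There the inputs of a neuron are independent of its targets, and the VC bound limits
the load to $O(m^{-2})$. The additional logarithm arises because, in a fixed point
of a recurrent network, the inputs of a neuron can depend on its targets.

Several questions remain. Our upper bound at $T>0$ does not cover states with wide
fluctuations, and for $\theta\le2$ our construction lets several patterns share a
state. At fixed $m$ there is a gap between $2/m$ and the bound (\ref{rd}). Finally,
the proof gives no efficient way to find the couplings, and we do not know whether a
polynomial-time rule can exceed the order $m^{-2}$.

\end{document}
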